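\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\eqlaw}{\stackrel{\mathrm{law}}{=}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Consistent Clustering of Locally Asymptotically Self-similar Processes with Known or Unknown Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peng, Rao and Zhao showed that locally asymptotically self-similar processes can be clustered with ``approximate'' consistency. Their guarantee requires finite variances, involves the unknown Hurst functions, and holds in an iterated limit. We give an algorithm that uses only the data and is consistent in the ordinary sense, offline and online, for arbitrary sampling times with vanishing mesh. It recovers the partition by the laws of the tangent processes whenever their increments are ergodic. No moments, no uniformity and no regularity of the Hurst functions are assumed. In this generality we prove that the number of clusters must be known and that the convergence cannot be almost sure. Both restrictions disappear under polynomial rates with unknown exponents, which we verify for multifractional Brownian and stable motions.
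\end{abstract}

\section{Introduction}

Grouping trajectories according to the mechanism that produced them is a basic task of unsupervised learning. When each object is a single path of a stochastic process, some feature of the path has to take the place of independent repetitions. For stationary data this feature is ergodicity. \citet{R10a} and \citet{KRMP} used it to obtain consistent clustering algorithms, \citet{PRZ19} gave a covariance version, and \citet{KR} allowed piecewise stationarity. Multifractional models, however, need not have stationary increments on any interval. They only resemble, near each time $t$, a self-similar \emph{tangent process} whose index $H(t)$ varies with $t$.

The clustering of these locally asymptotically self-similar processes was taken up by \citet{PRZ}. Their main results, Theorems 2 and 3, state that an offline and an online algorithm are ``approximately asymptotically consistent''. Three issues remain, and the last two are the open problems of that paper.
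\begin{description}
\item[(1)] The theorems concern versions of the algorithms in which increments are divided by $\Delta t^{H(t)}$, although $H$ is unknown. Moreover, $\Delta t$ tends to zero before the number of observations grows, so the observed part of each path shrinks to a point.
\item[(2)] The tangent processes must have finite variance, which excludes linear multifractional stable motion.
\item[(3)] The number $\kappa$ of clusters must be known.
\end{description}

We address all three. Our main result, Theorem \ref{thm:main}, gives ordinary consistency for an algorithm that uses only the data. Each path may be observed on its own irregular grid, and the only limit is that the meshes vanish. The theorem covers clustering by Hurst function, by tangent covariance, and by the whole tangent law. The first and third need no moments. The second needs uniform integrability, and Theorem \ref{thm:no} shows that this cannot be omitted. In the iterated limit of \citet{PRZ} it can be omitted, and $H$ is still not needed.

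The answer to (3) has two parts. Under the assumption of \citet{PRZ}, no consistent procedure exists when $\kappa$ is unknown, even for two Gaussian paths (Theorem \ref{thm:no}). Under polynomial rates with unknown exponents, there is an almost surely consistent one (Theorem \ref{thm:unknown}). It applies to linear multifractional stable motions of every index $\alpha\in(0,2]$.

The main step is to show that pointwise convergence to ergodic tangent processes already makes their laws estimable from one path, with a window that is the same for all processes. The closest result that we know is Proposition 2.2 of \citet{BS}. It gives the limit of a scale-invariant statistic, assuming convergence along moving base points and independence of the tangent processes at distinct times. We assume neither, and we recover the scale as well. Hurst functions have been estimated in particular models by \citet{AH}, \citet{Dang} and \citet{MW}, among others. \citet{OS} provide software for clustering estimated Hurst functions, and \citet{KU} treat an unknown number of clusters for diffusions with constant volatility. Ideas that we borrow are credited where they are used.

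Section \ref{sec:class} describes the processes and a regularity property that they all share. Section \ref{sec:diss} constructs the dissimilarity measures and their estimators. Section \ref{sec:algo} contains the algorithms, their consistency and its limits. Section \ref{sec:example} treats multifractional Brownian and stable motions, and Section \ref{sec:concl} concludes.

\section{A Class of Locally Asymptotically Self-similar Processes without Moment Conditions}
\label{sec:class}

We write $\Rightarrow$ for convergence in law, $|E|$ for Lebesgue measure, and $\|U\|_0=\E(1\wedge|U|)$. On $\R^\N$ let $T$ be the left shift, and put
\[
\varrho(x,y)=\sum_{j\ge1}j^{-2}\,(1\wedge|x_j-y_j|),\qquad A_Kf(x)=\frac1K\sum_{k=0}^{K-1}f(T^kx).
\]
The metric $\varrho$ induces the product topology. Observed processes are real, indexed by $[0,1]$ and right-continuous in probability. We set $Z_t=Z_1$ for $t>1$.

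\begin{defn}[Local asymptotic self-similarity]
\label{def:lass}
A process $Z$ is locally asymptotically self-similar, with Borel Hurst function $H:[0,1]\to(0,\infty)$, if for almost every $t$ there is a process $Y^t$ with $\PP(Y_1^t\ne0)>0$ such that
\begin{equation}
\label{lass}
\big\{\tau^{-H(t)}(Z_{t+\tau u}-Z_t)\big\}_{u\ge0}\xrightarrow[\tau\to0^+]{\mathrm{f.d.d.}}\big\{Y^t_u\big\}_{u\ge0}.
\end{equation}
\end{defn}

This class is larger than that of \citet{PRZ}, where $H$ is continuous and less than $1$ and \eqref{lass} holds at every $t$. Replacing $\tau$ by $c\tau$ shows that the tangent process $Y^t$ is self-similar with index $H(t)$. Define
\[
X^t=(Y^t_k-Y^t_{k-1})_{k\ge1},\qquad X^{t,\tau}=\tau^{-H(t)}(Z_{t+k\tau}-Z_{t+(k-1)\tau})_{k\ge1},
\]
so that $X^{t,\tau}\Rightarrow X^t$ as $\tau\to0^+$. By self-similarity, the law of $X^t$ determines $H(t)$ and the law of $Y^t$ at rational times. It therefore determines the law of $Y^t$ when $Y^t$ is right-continuous in probability.

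The law of $X^{t,\tau}$ is Borel in $t$ and right-continuous in $\tau$. Hence the law of $X^t$ is measurable in $t$, and so is the supremum over $\tau<1/n$ of the Prokhorov distance between the two laws. By the theorems of Lusin and Egorov, there are compact sets $E\subset(0,1)$, of measure arbitrarily close to $1$, on which \eqref{lass} holds, $H$ and the law of $X^t$ are continuous, and $X^{t,\tau}\Rightarrow X^t$ uniformly. We call such sets \emph{regular}. On a regular set,
\begin{equation}
\label{reg}
s_n\in E,\quad s_n\to t,\quad \tau_n\to0^+\qquad\text{imply}\qquad X^{s_n,\tau_n}\Rightarrow X^t.
\end{equation}

\begin{prop}
\label{prop:reg}
Let $E$ be regular and let $t$ be a non-isolated point of $E$. Then:
\begin{description}
\item[(a)] $(H(s')-H(s))\log|s'-s|\to0$ as $|s'-s|\to0$, uniformly over distinct $s,s'\in E$;
\item[(b)] $X^t$ is stationary;
\item[(c)] $\PP(X_1^t=0)=\PP(X^t_k=0\text{ for all }k)$.
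\end{description}
\end{prop}

Part (b) is a version of a theorem of \citet{F03}, and the use of the Lusin and Egorov theorems to prove it is due to \citet{SSH}. Part (c) goes back to \citet{OV}. Part (a) will replace a H\"older condition on $H$.

\begin{proof}
Let $s_n<s_n'$ be points of $E$ with a common limit $s$. Put $\tau_n=s_n'-s_n$ and $\lambda_n=\tau_n^{H(s_n')-H(s_n)}$. By definition,
\[
TX^{s_n,\tau_n}=\lambda_nX^{s_n',\tau_n}.
\]
By \eqref{reg}, the left side is tight and $X_1^{s_n',\tau_n}$ has a nonzero limit in law. So $(\lambda_n)$ is bounded, and each of its limit points $\lambda$ satisfies $TX^s\eqlaw\lambda X^s$. Summing $k$ coordinates and dividing by $k^{H(s)}$ gives
\[
k^{-H(s)}(Y^s_{k+1}-Y_1^s)\eqlaw\lambda Y_1^s.
\]
Letting $k\to\infty$ we get $Y_1^s\eqlaw\lambda Y_1^s$. Since $Y_1^s$ is not almost surely zero, $\lambda=1$. Thus $\lambda_n\to1$, and (a) follows by compactness. Taking $s=t$ gives (b).

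For (c), write $Y=Y^t$ and $F_k=\{Y_k=0\}$. By self-similarity, all the $F_k$, $k\ge1$, have the same probability $p$. By (b), $\PP(Y_k=Y_j)=p$ for $k>j$. For every $M$,
\[
\PP(Y_k=Y_j\ne0)\le\PP(|Y_j|>M)+\PP\big(0<|Y_1|\le Mk^{-H(t)}\big),
\]
so the left side vanishes as $k\to\infty$. Hence $\PP(F_j\cap F_k)\to p$, that is, $\PP(F_j\triangle F_k)\to0$ for each $j\ge1$. The events $F_j$ therefore coincide up to null sets.
\end{proof}

From now on, all processes satisfy Definition \ref{def:lass}. Each of the following assumptions is required for almost every $t$. We put
\[
\mathcal D_t=\{(u,\tau):\ \tau>0,\ 0\le u\le\tau^{1/3},\ t+u+\tau\le1\}.
\]
\begin{description}
\item[Assumption $(\mathcal N)$:] Almost surely, $X^t$ is not the zero sequence.
\item[Assumption $(\mathcal E)$:] The stationary sequence $X^t$ is ergodic.
\item[Assumption $(\mathcal A)$:] $H(t)<1$, $v(t):=\E(X_1^t)^2<\infty$, and $L^{-1}\sum_{l=1}^L(X_l^t)^2\to v(t)$ in probability.
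\item[Assumption $(\mathcal U)$:] The variables $\tau^{-2H(t)}(Z_{t+u+\tau}-Z_{t+u})^2$, $(u,\tau)\in\mathcal D_t$, are uniformly integrable.
\end{description}
Our $(\mathcal A)$ is the part that we need of the assumption of the same name in \citet{PRZ}. It is the lag-zero case of the convergence of sample autocovariances on which their proofs rest (their Remark 2). Each of $(\mathcal E)$ and $(\mathcal A)$ implies $(\mathcal N)$. By Proposition \ref{prop:reg}(c), $(\mathcal N)$ implies $\PP(X_1^t=0)=0$ for almost every $t$.

\section{Dissimilarity Measures for Clustering}
\label{sec:diss}

\subsection{Dissimilarity Measure between Families of Tangent Processes}

We compare laws through their characteristic functions, which gives a maximum mean discrepancy in the sense of \citet{G12}. Let $\nu_m$ be the standard Gaussian measure on $\R^m$ and let $\mathbb H=\bigoplus_{m\ge1}L^2(\R^m,2^{-m}\nu_m)$. Define $\Phi:\R^\N\to\mathbb H$ by
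\[
\Phi(x)(m,\omega)=e^{\mathrm i(\omega_1x_1+\dots+\omega_mx_m)}.
\]
Then $\|\Phi(x)\|=1$, and $\E\Phi(X)$ determines the law of $X$. The function $\Phi(\cdot)(m,\omega)$ is $\varrho$-Lipschitz with constant $m^2(2+|\omega|)$. This constant is square integrable in $(m,\omega)$, so $\Phi$ is Lipschitz too.

\begin{defn}[Signatures and dissimilarity]
We consider three clustering problems, each with a signature $\theta$ and a hypothesis:
\begin{center}
\begin{tabular}{lll}
\toprule
Problem & Signature $\theta(t)$ & Hypothesis\\
\midrule
$\mathsf H$ (Hurst function) & $H(t)$ & $(\mathcal N)$\\
$\mathsf C$ (tangent covariance) & $(H(t),v(t))$ & $(\mathcal A)$ and $(\mathcal U)$\\
$\mathsf L$ (tangent law) & $\E\Phi(X^t)$ & $(\mathcal E)$\\
\bottomrule
\end{tabular}
\end{center}
In each problem, the dissimilarity between two signatures is
\[
d(\theta,\theta')=\int_0^1 1\wedge\|\theta(t)-\theta'(t)\|\ud t.
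\]
\end{defn}

The function $d$ is at most $1$ and satisfies the triangle inequality. It vanishes exactly when $\theta=\theta'$ almost everywhere, which for continuous signatures means everywhere.

\begin{rmk}
Under $(\mathcal A)$, stationarity and self-similarity show that $X^t$ is centered, with autocovariance $\frac{v(t)}2(|k+1|^{2H(t)}+|k-1|^{2H(t)}-2|k|^{2H(t)})$. So Problem $\mathsf C$ is the covariance problem of \citet{PRZ}, posed over the whole time interval. In two cases it reduces to one of the other problems, and $(\mathcal U)$ is not needed. If the tangent processes are Gaussian, then $X^t$ is a fractional Gaussian noise, $(\mathcal E)$ holds, and the clusters are those of Problem $\mathsf L$. If different clusters have different Hurst functions, as is assumed in the survey of \citet{PRZs}, they are those of Problem $\mathsf H$.
\end{rmk}

\subsection{Empirical Dissimilarity Measure between Sample Paths}

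A \emph{design} is a finite deterministic subset of $[0,1]$ containing $0$ and $1$. Its mesh $\delta<1$ is its largest gap. A sample path consists of the values of $Z$ on a design. Let $\pi(x)$ be the first design point in $[x,1]$, with $\pi(x)=1$ for $x>1$. Put
\[
\Delta_1=\delta^{1/2},\qquad\Delta_2=\delta^{1/4},\qquad K=\lceil\delta^{-1/8}\rceil,
\]
and for $\Delta\in\{\Delta_1,\Delta_2\}$ define the observed increments
\[
\xi^\Delta_k(t)=Z_{\pi(t+k\Delta)}-Z_{\pi(t+(k-1)\Delta)},\qquad k\ge1.
\]
We usually omit $t$. Note that $2K\Delta\le4\Delta^{1/2}\le4\delta^{1/8}$. So for small $\delta$, all $t\le1-\delta^{1/10}$ and all $k\le2K$,
\begin{equation}
\label{geom}
\xi_k^\Delta=Z_{t+u+\tau}-Z_{t+u},\quad\text{where }(u,\tau)\in\mathcal D_t,\ \ |u-(k-1)\Delta|\le\delta,\ \ |u+\tau-k\Delta|\le\delta.
\end{equation}

We estimate the unknown factor $\Delta_1^{H(t)}$ by comparing two step sizes, a classical device for Gaussian processes \citep{IL}. Let $\psi(y)=y^2/(1+y^2)$.

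\begin{defn}[Empirical signature]
In Problem $\mathsf C$, let $S^\Delta=(K^{-1}\sum_{k=1}^K(\xi_k^\Delta)^2)^{1/2}$. In Problem $\mathsf L$, let $S^\Delta$ be the solution $s>0$ of $K^{-1}\sum_{k=1}^K\psi(\xi_k^\Delta/s)=1/2$. With $\widehat a=(S^{\Delta_1}/S^{\Delta_2})^2$, set
\[
\widehat\theta(t)=
\begin{cases}
\log|\xi_1^{\Delta_1}|/\log\Delta_1&\text{in Problem }\mathsf H,\\[2pt]
\big(\log\widehat a/\log\Delta_1,\ (S^{\Delta_1}/\widehat a)^2\big)&\text{in Problem }\mathsf C,\\[2pt]
A_K\Phi(\xi^{\Delta_1}/\widehat a)&\text{in Problem }\mathsf L,
\end{cases}
\]
and $\widehat\theta(t)=0$ if this is undefined. The empirical dissimilarity between paths $i$ and $j$ is $\widehat d(i,j)=d(\widehat\theta_i,\widehat\theta_j)$.
\end{defn}

In the proofs we write $\eta=\Delta^{-H(t)}\xi^\Delta(t)$. Relation \eqref{lass} does not apply directly to $\eta$, because the observation times are displaced and the number of increments grows. The next proposition deals with both difficulties. Limits as $\delta\to0$ are taken along an arbitrary sequence of designs.

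\begin{prop}
\label{prop:sample}
Let $t\in E$ be a Lebesgue density point of a regular set $E$; almost every $t$ is of this kind. Let $J$ be uniform on $\{0,\dots,K-1\}$ and independent of $Z$. Then, for either choice of $\Delta$,
\[
\eta\Rightarrow X^t\qquad\text{and}\qquad T^J\eta\Rightarrow X^t\qquad\text{as }\delta\to0.
\]
\end{prop}

\begin{proof}
We prove both claims by letting $J$ be uniform on $\{0,\dots,K'-1\}$, with $K'=1$ or $K'=K$. Fix $m\ge1$. Put $x_k=t+k\Delta$ and
\[
I=[t-\Delta,t+(K'+m)\Delta],\qquad q=\frac{|I\setminus E|}{K'\Delta},\qquad\varepsilon=\sqrt q+\delta.
\]
Since $t$ is a density point, $q\to0$ and $\varepsilon\to0$. Call $k$ \emph{covered} if $E$ meets both $[x_k-\varepsilon\Delta,x_k]$ and $[x_k,x_k+\varepsilon\Delta]$. Call $k<K'$ \emph{good} if $k,\dots,k+m$ are all covered. Each uncovered $k<K'+m$ gives an interval of length $\varepsilon\Delta$ in $I\setminus E$, and these intervals are disjoint once $\varepsilon<1/2$. Therefore
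\[
\PP(J\text{ is not good})\le(m+1)q/\varepsilon\to0.
\]
It is thus enough to show that $(\eta_{k+1},\dots,\eta_{k+m})\Rightarrow(X_1^t,\dots,X_m^t)$ along every sequence of good indices $k$.

For such $k$, choose $s\in E\cap[x_k,x_k+\varepsilon\Delta]$ and $s_j\in E\cap[x_{k+j}-\varepsilon\Delta,x_{k+j}]$ for $0\le j\le m$. These points are within $O(\delta^{1/8})$ of $t$. By Proposition \ref{prop:reg}(a), their Hurst indices equal $H(t)+o(1/|\log\delta|)$, so
\begin{equation}
\label{ratio}
\Delta^{H(s)-H(t)}\to1,\qquad\Delta^{H(s_j)-H(t)}\to1.
\end{equation}
Let $y$ be either $\pi(x_{k+j})$ or $s+j\Delta$. Then $r=y-s_j$ lies in $[0,2\varepsilon\Delta+\delta]$, so $r/\Delta\to0$. If $r>0$,
\[
\Delta^{-H(t)}(Z_y-Z_{s_j})=\Delta^{H(s_j)-H(t)}\,(r/\Delta)^{H(s_j)}\,X_1^{s_j,r}.
\]
This tends to $0$ in probability, by \eqref{ratio}, by \eqref{reg}, and because $H(s_j)\to H(t)>0$. Subtracting the two choices of $y$, we get $\Delta^{-H(t)}(Z_{\pi(x_{k+j})}-Z_{s+j\Delta})\to0$ in probability. Consequently $(\eta_{k+1},\dots,\eta_{k+m})$ differs by $o_\PP(1)$ from the first $m$ coordinates of $\Delta^{H(s)-H(t)}X^{s,\Delta}$. Relations \eqref{reg} and \eqref{ratio} finish the proof.
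\end{proof}

\begin{thm}
\label{thm:est}
In each of Problems $\mathsf H$, $\mathsf C$ and $\mathsf L$, under its hypothesis,
\[
\lim_{\delta\to0}\E\,d(\widehat\theta,\theta)=0.
\]
In Problem $\mathsf C$ under $(\mathcal A)$ alone, if $K$ is treated as a free parameter, then
\[
\lim_{K\to\infty}\limsup_{\delta\to0}\E\,d(\widehat\theta,\theta)=0.
\]
\end{thm}

\begin{proof}
Fix $t$ as in Proposition \ref{prop:sample} at which the hypothesis holds. For the first assertion it suffices, by dominated convergence, to show that $\widehat\theta(t)\to\theta(t)$ in probability.

\emph{Problem $\mathsf H$.} We have $\widehat\theta(t)=H(t)+\log|\eta_1|/\log\Delta_1$. Here $\eta_1\Rightarrow X_1^t$, which is almost surely nonzero, so the last term vanishes.

For the other two problems we average over blocks. Let $f$ take values in a Hilbert space, let $c$ be an element of that space, and let $L\le K$. The averages $A_Kf(\eta)$ and $A_Kf(T^l\eta)$ differ in at most $2l$ terms, and $L^{-1}\sum_{l<L}A_Kf(T^l\eta)=K^{-1}\sum_{k<K}A_Lf(T^k\eta)$. Hence
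\begin{equation}
\label{block}
\E\|A_Kf(\eta)-c\|\le\E\|A_Lf(T^J\eta)-c\|+\frac{2L}K\max_{k<2K}\E\|f(T^k\eta)\|.
\end{equation}

\emph{Problem $\mathsf L$.} Let $f$ be bounded and continuous, and let $c=\E f(X^t)$. For fixed $L$, Proposition \ref{prop:sample} shows that the right side of \eqref{block} tends to $\E\|A_Lf(X^t)-c\|$. By $(\mathcal E)$ and the mean ergodic theorem, this vanishes as $L\to\infty$. Thus
\begin{equation}
\label{lln}
\E\|A_Kf(\eta)-\E f(X^t)\|\to0.
\end{equation}
Put
\[
\Psi(x)=\E\psi(e^{-x}X_1^t),\qquad\widehat\Psi(x)=\frac1K\sum_{k=1}^K\psi(e^{-x}\eta_k).
\]
Since $\PP(X_1^t=0)=0$, the function $\Psi$ decreases strictly and continuously from $1$ to $0$. Let $\ell_t$ solve $\Psi(\ell_t)=1/2$. If
\begin{equation}
\label{bracket}
\widehat\Psi(\ell_t-\varepsilon)>1/2>\widehat\Psi(\ell_t+\varepsilon),
\end{equation}
then $S^\Delta$ is well defined and $|\log(\Delta^{-H(t)}S^\Delta)-\ell_t|<\varepsilon$. By \eqref{lln}, the probability of \eqref{bracket} tends to $1$ for every $\varepsilon>0$ and both values of $\Delta$. As $(\Delta_1/\Delta_2)^2=\Delta_1$, we obtain
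\begin{equation}
\label{lambda}
\lambda:=\frac{\Delta_1^{H(t)}}{\widehat a}=\bigg(\frac{\Delta_2^{-H(t)}S^{\Delta_2}}{\Delta_1^{-H(t)}S^{\Delta_1}}\bigg)^2\xrightarrow{\ \PP\ }1,
\end{equation}
where we set $\lambda=1$ if $\widehat a$ is undefined. Now take $\Delta=\Delta_1$. With probability tending to one, $\widehat\theta(t)=A_K\Phi(\lambda\eta)$. Since $(\lambda,T^J\eta)\Rightarrow(1,X^t)$,
\[
\E\|A_K\Phi(\lambda\eta)-A_K\Phi(\eta)\|\le\E\|\Phi(\lambda T^J\eta)-\Phi(T^J\eta)\|\to0.
\]
Together with \eqref{lln} for $f=\Phi$, this proves the claim.

\emph{Problem $\mathsf C$.} Let $f(x)=x_1^2$, and let $Q_i$ be the value of $A_Kf(\eta)$ for $\Delta=\Delta_i$. When $Q_1Q_2>0$,
\begin{equation}
\label{Q}
\widehat\theta(t)=\bigg(H(t)+\frac{\log(Q_1/Q_2)}{\log\Delta_1},\ \frac{Q_2^2}{Q_1}\bigg).
\end{equation}
By \eqref{geom} and $(\mathcal U)$, the variables $\eta_k^2$, for $k\le2K$ and small $\delta$, are uniformly integrable. So the right side of \eqref{block}, with $c=v(t)$, again tends to $\E|A_Lf(X^t)-v(t)|$. By the ergodic theorem $A_Lf(X^t)$ converges in $L^1$, and by $(\mathcal A)$ its limit is $v(t)$. Hence $Q_i\to v(t)>0$ in probability, and \eqref{Q} gives the claim.

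Finally, fix $K$ and assume only $(\mathcal A)$. Proposition \ref{prop:sample} gives $Q_i\Rightarrow A_Kf(X^t)$, so
\[
\limsup_{\delta\to0}\PP(|Q_i-v(t)|\ge\varepsilon)\le\PP(|A_Kf(X^t)-v(t)|\ge\varepsilon)\xrightarrow[K\to\infty]{}0.
\]
The second assertion follows from \eqref{Q}, using the reverse Fatou lemma as $\delta\to0$ and dominated convergence as $K\to\infty$.
\end{proof}

When $\kappa$ is unknown we shall need a rate. The constants in the next assumption are not given to the algorithm.

\begin{description}
\item[Assumption $(\mathcal R)$:] There are $C<\infty$ and $\beta\in(0,1]$ such that, for every $t\in[0,1)$, \eqref{lass} holds and:
\begin{description}
\item[(R1)] $\beta\le H(t)\le C$, $\ \E|X_1^t|^\beta\le C$ and $\PP(|X_1^t|\ge\beta)\ge3/4$;
\item[(R2)] $Y^t$ has stationary increments and can be realized on the probability space of $Z$ so that
\[
\big\|\tau^{-H(t)}(Z_{t+u+\tau}-Z_{t+u}-Y^t_{u+\tau}+Y^t_u)\big\|_0\le C\tau^\beta\quad\text{for }(u,\tau)\in\mathcal D_t;
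\]
\item[(R3)] $\Var(A_Lf(X^t))\le CL^{-\beta}$ for all $L$ and all $1$-Lipschitz $f:(\R^\N,\varrho)\to\R$.
\end{description}
\end{description}

\begin{prop}
\label{prop:rate}
In Problem $\mathsf L$ under $(\mathcal R)$, there are $C,c>0$ such that $\E\,d(\widehat\theta,\theta)\le C\delta^c$ for every design.
\end{prop}

\begin{proof}
We may assume that $\delta$ is small and consider only $t\le1-\delta^{1/10}$. The constants $C,c>0$ may change from line to line, but do not depend on $t$, $k$ or the design. Call a variable $U$ \emph{small} if $\|U\|_0\le C\delta^c$. Up to a change of constants this means $\PP(|U|>\delta^c)\le C\delta^c$. So the sum and the product of two small variables are small. So is the product of a small variable and a variable with bounded $\beta$-th moment.

The sequence $\widetilde X_k=\Delta^{-H(t)}(Y^t_{k\Delta}-Y^t_{(k-1)\Delta})$ has the law of $X^t$. For $k\le2K$, \eqref{geom} writes $\eta_k-\widetilde X_k$ as a sum of three terms. One is a bounded multiple of the variable in (R2). Each of the other two has the law of $bX_1^t$ for some $|b|\le(\delta/\Delta)^\beta$. Thus $\eta_k-\widetilde X_k$ is small.

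Let $\zeta$ be any random sequence such that $\zeta_k-\widetilde X_k$ is small for $k\le2K$. Then $\E\varrho(T^k\zeta,T^k\widetilde X)\le C\delta^c+1/K$ for $k<K$. With (R3) this gives
\begin{equation}
\label{qlln}
\E|A_Kf(\zeta)-\E f(X^t)|\le C\operatorname{Lip}(f)\,\delta^c,\qquad\E\|A_K\Phi(\zeta)-\theta(t)\|\le C\delta^c.
\end{equation}
For the second bound, apply (R3) to the real and imaginary parts of $\Phi(\cdot)(m,\omega)$ and integrate over $(m,\omega)$.

By (R1), $\Psi(\log(\beta/2))\ge3/5$ and $\Psi(x)\le Ce^{-\beta x}$, so $\ell_t$ is bounded uniformly in $t$. Also $\PP(\beta\le|X_1^t|\le C)\ge1/2$ for large $C$. Hence
\[
-\Psi'(x)=2\,\E\big[\psi(e^{-x}X_1^t)\big(1-\psi(e^{-x}X_1^t)\big)\big]\ge c\qquad\text{for }|x-\ell_t|\le1.
\]
By \eqref{qlln} with $\zeta=\eta$ and Markov's inequality, \eqref{bracket} fails with probability at most $C\delta^c/\varepsilon$ for $\varepsilon\le1$. Take $\varepsilon=\delta^{c/2}$. Then $\widehat a$ is defined outside an event of probability $C\delta^{c/2}$, and \eqref{lambda} shows that $\lambda-1$ is small. Therefore
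\[
\lambda\eta_k-\widetilde X_k=\lambda(\eta_k-\widetilde X_k)+(\lambda-1)\widetilde X_k
\]
is small. The result follows from \eqref{qlln} with $\Delta=\Delta_1$ and $\zeta=\lambda\eta$.
\end{proof}

\section{Asymptotically Consistent Algorithms}
\label{sec:algo}

\subsection{Algorithms for Offline and Online Data}

At time $n=1,2,\dots$ we see paths $1,\dots,N(n)$, where $N(n)$ is nondecreasing. Path $i$ is a process $Z^{(i)}$ observed on a design of mesh $\delta_i(n)$, and $\delta_i(n)\to0$ for each fixed $i$. The setting is \emph{offline} if $N(n)$ is constant and \emph{online} otherwise. The processes may depend on each other in any way, and the newest paths may be very coarsely observed.

\begin{defn}[Ground truth]
The ground truth $G$ is the partition of all path indices in which $i$ and $j$ lie in the same class if and only if $d(\theta_i,\theta_j)=0$. Its number of classes is $\kappa$. The restriction of a partition to $\{1,\dots,N\}$ is denoted by $|_N$, where always $N\le\sup_nN(n)$.
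\end{defn}

Algorithm 1 is the farthest-point rule of \citet{Gon}, used for processes by \citet{R10a}, with a weight $1/i$ added. The idea of discounting late arrivals comes from \citet{KRMP}. Placing the weight inside the rule lets one algorithm serve in both settings.

\begin{quote}
\textbf{Algorithm 1} ($\kappa$ known). At time $n$:
\begin{enumerate}
\item Compute $\widehat\theta_i$ for $i\le N(n)$, and set $c_1=1$.
\item For $k=2,\dots,\kappa$, let $c_k$ be the first $i\le N(n)$ that maximizes the score $i^{-1}\min_{l<k}\widehat d(i,c_l)$.
\item Assign each path to the first of its nearest centers $c_1,\dots,c_\kappa$.
\end{enumerate}
\end{quote}

Algorithm 2 is the leader rule of \citet{Har} with shrinking thresholds. \citet{R10a} used such thresholds for stationary processes under assumptions on mixing rates.

\begin{quote}
\textbf{Algorithm 2} ($\kappa$ unknown). At time $n$:
\begin{enumerate}
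\item If path $i$ is new, or if $\delta_i(n)\le\bar\delta_i/2$, recompute $\widehat\theta_i$ and store $\bar\delta_i=\delta_i(n)$. Otherwise keep the stored values. Put $r_i=1/\log(1/\bar\delta_i)$.
\item Start with no centers. For $i=1,\dots,N(n)$, assign $i$ to the first center $c$ with $\widehat d(i,c)\le r_i+r_c$. If there is none, make $i$ a center.
\end{enumerate}
\end{quote}

We denote the partition returned at time $n$ by $\widehat G_n$.

\subsection{Computational Cost and Consistency}

For a design with $M$ points, $\widehat\theta$ is a step function of $t$ with $O(M^{3/2})$ pieces. The sequences $\xi^\Delta$ have $O(M^{1/2})$ nonzero terms, and
\[
\langle\Phi(x),\Phi(y)\rangle=\sum_{m\ge1}2^{-m}\exp\Big(-\frac12\sum_{j\le m}(x_j-y_j)^2\Big).
\]
So $\widehat d$ is computed with polynomially many elementary operations and monotone scalar equations. Algorithm 1 evaluates $\widehat d$ at most $\kappa N(n)$ times per step.

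\begin{thm}[Main theorem]
\label{thm:main}
Consider any of Problems $\mathsf H$, $\mathsf C$ and $\mathsf L$. Suppose that every process satisfies its hypothesis and that $\kappa<\infty$ is known. Then Algorithm 1 is consistent, offline and online: for every $N$,
\[
\lim_{n\to\infty}\PP\big(\widehat G_n|_N=G|_N\big)=1.
\]
In Problem $\mathsf C$ under $(\mathcal A)$ alone, if a fixed $K$ is used for all paths, then
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\PP\big(\widehat G_n|_N=G|_N\big)=1.
\]
\end{thm}

\begin{proof}
Assume $\kappa\ge2$, since otherwise there is nothing to prove. Let $g\in(0,1]$ be the least dissimilarity between two classes. Choose $m$ such that $\{1,\dots,m\}$ meets every class, and an integer $m'\ge\max(N,2m/g)$. Take $n$ with $N(n)\ge\max(m,N)$, and consider the event
\[
\Omega_n=\big\{d(\widehat\theta_i,\theta_i)\le g/(8m)\text{ for all }i\le m'\wedge N(n)\big\}.
\]
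By Theorem \ref{thm:est}, $\PP(\Omega_n)\to1$ in either mode of limit. On $\Omega_n$, two paths with indices at most $m'$ satisfy $\widehat d\le g/(4m)$ if they are in the same class, and $\widehat d\ge3g/4$ otherwise.

Let $2\le k\le\kappa$, and suppose that $c_1,\dots,c_{k-1}$ are at most $m'$ and lie in different classes. Some class has no center yet, and it contains an index $i\le m$. The score of that index is at least $3g/(4m)$. An index $i\le m'$ whose class has a center scores at most $g/(4m)$. An index $i>m'$ scores less than $g/(2m)$, because $\widehat d\le1$. Hence $c_k\le m'$, and $c_k$ lies in a new class.

By induction each class has exactly one center, and all centers are at most $m'$. Every path $i\le m'$ is then assigned to the center of its own class.
\end{proof}

\begin{thm}
\label{thm:unknown}
Consider Problem $\mathsf L$ with $\kappa$ unknown and possibly infinite. Suppose that every process satisfies $(\mathcal R)$, with its own constants. Then Algorithm 2 is strongly consistent, offline and online: almost surely, for every $N$, we have $\widehat G_n|_N=G|_N$ for all large $n$.
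\end{thm}

\begin{proof}
By Proposition \ref{prop:rate} and Markov's inequality, each recomputation for path $i$ satisfies
\[
\PP\big(d(\widehat\theta_i,\theta_i)>r_i\big)\le C_i\,\bar\delta_i^{\,c_i}\log(1/\bar\delta_i).
\]
The successive values of $\bar\delta_i$ decrease at least geometrically, so these bounds are summable. By the Borel--Cantelli lemma, almost surely $d(\widehat\theta_i,\theta_i)\le r_i$ for all $i\le N$ and all large $n$. Also $r_i\to0$. Hence, for large $n$ and $i,j\le N$, we have $\widehat d(i,j)\le r_i+r_j$ exactly when $d(\theta_i,\theta_j)=0$. The treatment of the first $N$ paths involves no other comparison.
\end{proof}

\subsection{Limits of Consistency}

We now show that the three restrictions left in Theorem \ref{thm:main} belong to the problem and not to the algorithm. In this subsection the paths are independent and are observed at time $n$ on $2^{-n}\mathbb Z\cap[0,1]$. A \emph{procedure} is any sequence of measurable, possibly randomized, maps from the data to partitions.

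\begin{thm}
\label{thm:no}
\leavevmode
\begin{description}
\item[(a)] In each of the three problems, with two paths and $\kappa$ unknown, no procedure is consistent in probability for all processes satisfying the hypothesis.
\item[(b)] In each of the three problems, with three paths and $\kappa=2$, no procedure is almost surely consistent for all processes satisfying the hypothesis.
\item[(c)] In Problem $\mathsf C$, with three paths and $\kappa=2$, no procedure is consistent in probability for all processes satisfying $(\mathcal A)$ and $(\mathcal E)$.
\end{description}
For Problems $\mathsf C$ and $\mathsf L$, these statements remain true if we allow only processes with stationary increments and $H\equiv1/2$ that also satisfy the full Assumption $(\mathcal A)$ of \citet{PRZ}. In (a) they may also be taken Gaussian.
\end{thm}

The proof is a diagonal argument, in the spirit of the one that \citet{R10b} gave for stationary sequences. We carry it out over scales, using sums of pulses as in \citet{CM}. The rare large pulses used for (c) follow the idea of \citet{BaS}.

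\begin{proof}
\emph{Step 1: pulses.} On $\R\times(0,\infty)$, let $W_j$ be a Gaussian white noise with control measure $r^{-2}\ud x\ud r$. Let $P_j$ be $\sqrt j$ times a compensated Poisson measure with intensity $j^{-1}r^{-2}\ud x\ud r$; it has the same $L^2$ isometry as $W_j$. Let $B,B',B''$ be standard Brownian motions and $B^{(1/4)}$ a fractional Brownian motion of index $1/4$. Let $\chi_j$ be Bernoulli with mean $p_j$. All these objects are independent. Put $I_j=(2^{-j},2^{1-j})$. We treat five cases together.
\begin{center}
\begin{tabular}{clclcl}
\toprule
Case & Statement & $h$ & Noise $M_j$ & $p_j$ & Other paths\\
\midrule
1 & (a) for $\mathsf C,\mathsf L$ & $1/2$ & $W_j/j$ & $1$ & $B'$\\
2 & (a) for $\mathsf H$ & $1/4$ & $W_j$ restricted to $x\in I_j$ & $1$ & $B'$\\
3 & (b) for $\mathsf C,\mathsf L$ & $1/2$ & $W_j$ & $1/j$ & $B',\ \sqrt2B''$\\
4 & (b) for $\mathsf H$ & $1/4$ & $W_j$ & $1/j$ & $B',\ B^{(1/4)}$\\
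5 & (c) & $1/2$ & $P_j$ & $1$ & $B',\ \sqrt2B''$\\
\bottomrule
\end{tabular}
\end{center}
With $w(x)=(1-|x|)_+$ and $0\le a<b\le\infty$, define
\[
V^j_{a,b}(t)=c_h\int_{\R\times(a,b)}r^h\Big[w\Big(\frac{t-x}r\Big)-w\Big(\frac{-x}r\Big)\Big]M_j(\mathrm dx,\mathrm dr).
\]
Write $\nabla V=V(t+\tau)-V(t)$ and $\phi(y)=\|w(\cdot+y)-w\|_{L^2(\R)}^2\le C(1\wedge y^2)$. For the noises $W_j$ and $P_j$,
\[
\E(\nabla V^j_{a,b})^2=c_h^2\int_a^br^{2h-1}\phi(\tau/r)\ud r,
\]
and in Cases 1 and 2 this is an upper bound. Choose $c_h$ so that the right side equals $\tau^{2h}$ when $(a,b)=(0,\infty)$. Then in all cases
\begin{equation}
\label{pulse}
\|\nabla V^j_{a,b}\|_{L^2}\le\min\{\tau^h,\ C_0b^h,\ C_0a^{h-1}\tau\}.
\end{equation}
The measure $r^{-2}\ud x\ud r$ is invariant under translations of $x$ and dilations of $(x,r)$. So, except in Case 2, each $V^j_{a,b}$ has stationary increments and $V^j_{0,\infty}$ is self-similar with index $h$. In Cases 1, 3 and 4, $V^j_{0,\infty}$ is therefore a fractional Brownian motion.

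In Case 5, the increments of $V^j_{0,\infty}$ are mixing, because translations act as a mixing flow on the Poisson measure. They have finite fourth moments, because $\int_0^\infty r(1\wedge r^{-4})\ud r<\infty$ places the kernel in $L^4$. The increments of $B+V^j_{0,\infty}$ share both properties, so they are ergodic and autocovariance ergodic in mean square.

\emph{Step 2: test processes.} Consider
\begin{equation}
\label{test}
Z=B+\sum_{i\in F}V^i_{a_i,b_i}+V^j_{0,b_j},\qquad F\subset\{1,\dots,j-1\},
\end{equation}
with $a_i>0$ for $i\in F$. By \eqref{pulse}, scales bounded away from zero contribute only $O(\tau)$ to an increment. Hence the tangent process of $Z$ is as follows.
\begin{itemize}
\item In Cases 1, 3 and 5 it is $B+V^j_{0,\infty}$, with $H=1/2$. We have $v=1+j^{-2}$ in Case 1 and $v=2$ in Cases 3 and 5.
\item In Case 4 it is a fractional Brownian motion of index $1/4$.
\item In Case 2 it is that fractional Brownian motion for $t\in I_j$, and a Brownian motion for $t\notin\overline{I_j}$. Indeed, only pulses with $|x-t|<r+\tau$ contribute to an increment.
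\end{itemize}
In Cases 1 and 3 the increments of $Z$ are centered Gaussian with variance $O(\tau)$, so $(\mathcal U)$ holds. Thus $Z$ and the other paths form an admissible dataset, whose ground truth separates $Z$ from $B'$.

Suppose that a procedure is consistent in probability on all admissible datasets. Let $e_n(Z)$ be the probability that it puts $Z$ and $B'$ together at time $n$. Then $e_n(Z)\to0$ for every process \eqref{test}.

The values of $B$ at the nonzero grid points form a nondegenerate Gaussian vector. The total variation distance between two translates of its law is at most a constant times the length of the translation. Conditioning on $(U,U')$, we find $L_n\in[1,\infty)$ such that
\begin{equation}
\label{tv}
|e_n(B+U)-e_n(B+U')|\le L_n\sup_{t\le1}\|U_t-U_t'\|_{L^2}
\end{equation}
whenever $U_0=U_0'=0$ and $(U,U')$ is independent of $B$ and the other paths.

\emph{Step 3: choice of scales.} Start from $\tau_0=1$ and $n_0=0$. For $j=1,2,\dots$, choose in turn:
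\begin{itemize}
\item $b_j>0$ with $C_0b_j^h\le2^{-j}\tau_{j-1}^{1/2}$ and $C_0b_j^hL_{n_i}\le2^{-j}$ for $1\le i<j$;
\item $n_j>n_{j-1}$ with $e_{n_j}(Z)\le2^{-j}$ for each of the $2^{j-1}$ processes \eqref{test};
\item $a_j\in(0,b_j)$ with $C_0a_j^hL_{n_j}\le2^{-j}$;
\item $\tau_j\in(0,\tau_{j-1}/2)$ with $C_0a_j^{h-1}\tau_j^{1/2}\le2^{-j}$.
\end{itemize}
Write $V^j=V^j_{a_j,b_j}$ and
\[
Z^*=B+\sum_{j\ge1}\chi_jV^j.
\]
The series converges in $L^2$ uniformly in $t$, so $Z^*$ is continuous in $L^2$.

\emph{Step 4: the tangent process of $Z^*$ is a standard Brownian motion.} Fix $t>0$. Given $\tau\le1$, let $j$ satisfy $\tau_j<\tau\le\tau_{j-1}$, so that $j\to\infty$ as $\tau\to0$. By \eqref{pulse} and Step 3,
\[
\|\nabla V^i\|_{L^2}\le2^{-i}\tau^{1/2}\qquad\text{for all }i\ne j.
\]
For each fixed $i$ the left side is $O(\tau)$. By dominated convergence, $\sum_{i\ne j}\|\nabla V^i\|_{L^2}=o(\tau^{1/2})$. It remains to show that $\|\tau^{-1/2}\chi_j\nabla V^j\|_0\to0$.

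In Cases 1, 3 and 4 this quantity is at most $1/j$. In Case 2 it is zero once $2^{1-j}+b_j<t$. In Case 5, the scales outside $[\tau/j,j\tau]$ contribute at most $2C_0j^{-1/2}$, by \eqref{pulse}. On the remaining scales the compensator vanishes, because the kernel has zero integral in $x$. There the support of the kernel has Poisson intensity at most
\[
j^{-1}\int_{\tau/j}^{j\tau}4r^{-1}\ud r=8j^{-1}\log j.
\]
So these scales contribute nothing, with probability tending to one. This proves the claim.

In Cases 1 and 3, given $(\chi_i)$, the increments of $Z^*$ are centered Gaussian with variance at most $3\tau$, so $(\mathcal U)$ holds. In every case, $Z^*$ and the other paths form an admissible dataset, whose ground truth puts $Z^*$ and $B'$ together.

\emph{Step 5: the procedure fails on $Z^*$.} Condition on $(\chi_i)$ with $\chi_j=1$. Then $Z^*$ differs from a process \eqref{test} by $-V^j_{0,a_j}+\sum_{i>j}\chi_iV^i$. The $L^2$ norm of this difference is at most $2^{1-j}/L_{n_j}$ at every $t$. By \eqref{tv},
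\[
\PP\big(\chi_j=1,\text{ and }Z^*\text{ is put with }B'\text{ at time }n_j\big)\le3\cdot2^{-j}.
\]
If $p_j=1$, the output at time $n_j$ is wrong with probability tending to one. This is a contradiction, and it proves (a) and (c). If $p_j=1/j$, then almost surely $\chi_j=1$ infinitely often. By the Borel--Cantelli lemma, the output is then almost surely wrong infinitely often. Since almost sure consistency implies consistency in probability, (b) follows.
\end{proof}

\section{Application: Clustering Multifractional Brownian and Stable Motions}
\label{sec:example}

Let $0<\alpha\le2$, and let $M_\alpha$ be a symmetric $\alpha$-stable random measure on $\R$ with Lebesgue control measure. For $0<h<1$ put
\[
\Lambda(s,h)=\int_\R\big[(s-x)_+^{h-1/\alpha}-(-x)_+^{h-1/\alpha}\big]M_\alpha(\mathrm dx),
\]
where $y_+^p=0$ for $y\le0$. The process
\begin{equation}
\label{lmsm}
Z_t=\sigma(t)\Lambda(t,H(t))
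\end{equation}
is a linear multifractional stable motion \citep{ST} with scale function $\sigma$. For $\alpha=2$ it is a multifractional Brownian motion.

\begin{prop}
\label{prop:lmsm}
Let $H:[0,1]\to(0,1)$ and $\sigma:[0,1]\to(0,\infty)$ be H\"older of some order $\gamma\in(\max H,1]$. Then \eqref{lmsm} satisfies $(\mathcal R)$. For any collection of such processes, Algorithm 2 is strongly consistent for the partition by the triples $(\alpha,H,\sigma)$.
\end{prop}

\begin{proof}
Write $[U]$ for the scale parameter of a stable integral $U$, that is, the $L^\alpha$ quasi-norm of its kernel. Then $\|U\|_0\le\E|U|^{\alpha/2}\le C[U]^{\alpha/2}$. Let $[h_0,h_1]$ be the range of $H$. We use two facts:
\begin{gather}
\{\Lambda(s+\tau,h)-\Lambda(s,h)\}_h\eqlaw\{\tau^h\Lambda(1,h)\}_h,\label{f1}\\
[\Lambda(s,h)-\Lambda(s,h')]\le C|h-h'|\qquad\text{for }s\in[0,1],\ h,h'\in[h_0,h_1].\label{f2}
\end{gather}
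The first is a change of variables. For the second, differentiate the kernel in $h$. For $x<-2$, the derivative is bounded by $C|x|^{h_1-1-1/\alpha}\log|x|$. For $x\ge-2$, it is bounded by the sum of $Cy^{h_0-1/\alpha}(1+|\log y|)$ over the positive $y\in\{s-x,-x\}$. These bounds lie in $L^\alpha$ uniformly in $s$, which gives \eqref{f2}.

Put $F(s,r)=\sigma(r)\Lambda(s,H(r))$ and $Y_u^t=F(t+u,t)-F(t,t)$. The process $Y^t$ is self-similar with index $H(t)$ and has stationary increments. The scale $[Y_1^t]$ is positive and continuous in $t\in[0,1]$, so (R1) holds for small $\beta$.

Let $(u,\tau)\in\mathcal D_t$, $s=t+u$ and $s'=s+\tau$. The difference $Z_{s'}-Z_s-Y^t_{u+\tau}+Y_u^t$ equals
\[
\big\{F(s',s')-F(s',s)\big\}+\big\{F(s',s)-F(s,s)-F(s',t)+F(s,t)\big\}.
\]
By \eqref{f2}, the first term has scale at most $C\tau^\gamma$. By \eqref{f1}, the second has the law of
\[
\sigma(s)\tau^{H(s)}\Lambda(1,H(s))-\sigma(t)\tau^{H(t)}\Lambda(1,H(t)).
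\]
As $|s-t|\le\tau^{1/3}$, its scale is at most $C\tau^{H(t)+\gamma/3}(1+|\log\tau|)$. Since $\gamma>h_1$, (R2) holds for small $\beta$. Its case $u=0$ gives \eqref{lass} and right-continuity in probability.

For (R3), let $h=H(t)$ and $\varphi(y)=y_+^{h-1/\alpha}-(y-1)_+^{h-1/\alpha}$. In law, $X^t$ is the sequence $X_k=\sigma(t)\int\varphi(k-x)M_\alpha(\mathrm dx)$. For an integer $m\ge2$, define $X_k'$ by restricting $\varphi$ to $[0,m]$. Since $|\varphi(y)|\le Cy^{h-1-1/\alpha}$ for $y\ge2$, we have $[X_k-X_k']\le Cm^{h_1-1}$. Let $f$ be $1$-Lipschitz. We may assume $f(0)=0$, so that $|f|\le2$. The variables
\[
f_k=f(X'_{k+1},\dots,X'_{k+m},0,0,\dots)
\]
satisfy $\E|f(T^kX)-f_k|^2\le Cm^{-c}$ for some $c>0$. Moreover, $f_k$ and $f_l$ are independent when $|k-l|\ge2m$. Hence $\Var(A_Lf(X))\le C(m/L+m^{-c})$, and $m=\lceil\sqrt L\rceil+1$ gives (R3).

Finally, the law of $X^t$ and the triple $(\alpha,H(t),\sigma(t))$ determine each other, and $H$ and $\sigma$ are continuous. So the last assertion follows from Theorem \ref{thm:unknown}.
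\end{proof}

\section{Conclusions and Further Questions}
\label{sec:concl}

The approximate consistency of \citet{PRZ} has been strengthened in three ways.
\begin{description}
\item[(1)] Consistency holds for an algorithm that uses only the data, in a single limit and for arbitrary designs. Covariance clustering requires an extra hypothesis for this, and uniform integrability suffices.
\item[(2)] Paths can be clustered by their whole tangent laws, assuming only that the tangent increments are ergodic.
\item[(3)] Consistency with unknown $\kappa$ and almost sure consistency are both impossible in general. Both hold under polynomial rates, in particular for multifractional Brownian and stable motions.
\end{description}
Two questions are left open.
\begin{description}
\item[(1)] Our exponents were chosen to keep the proofs short, and we do not claim that the rate in Proposition \ref{prop:rate} is optimal. What is the smallest separation between clusters that can be detected under $(\mathcal R)$?
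\item[(2)] Our designs are deterministic and the observations are exact. Does Theorem \ref{thm:main} extend to noisy observations, or to sampling times that depend on the path?
\end{description}

\end{document}
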